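\documentclass[sigconf,nonacm]{acmart}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\opt}{X^*}
\def\mparagraph#1{\par\smallskip\noindent\textbf{#1.}\quad}

\begin{document}
\title{Fair Set Cover by Taking Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fair Set Cover asks for a smallest cover of $n$ elements in which the demographic groups are represented in prescribed proportions. For equal proportions and groups of equal size, Dehghankar, Raychaudhury, Sintos, and Asudeh gave a randomized polynomial-time algorithm with expected approximation ratio $\frac{e}{e-1}(\ln n+1)$. It solves and rounds a linear program in every iteration.

We give a short, self-contained proof of their theorem. The groups take turns, and each one picks its most useful set. One counting inequality shows that this deterministic, linear-time algorithm is exactly fair and has the smaller ratio $\log_2 n+1$. The proof uses no linear program, no maximum-coverage subroutine, and no guess of the optimum. It also gives their weighted guarantee, with the same factor $w_{\max}/w_{\min}$, and their guarantee for arbitrary proportions, provided that each group has at least $\log_2 n+1$ times as many sets as a smallest fair cover takes from it.
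\end{abstract}

\maketitle

\section{Introduction}
When the sets of a Set Cover instance stand for people or businesses, a small cover may leave an entire demographic group out. To prevent this, Dehghankar, Raychaudhury, Sintos, and Asudeh~\cite{fsc} studied \emph{Fair Set Cover}, in which each group must receive a prescribed share of the selected sets.

Their main result~\cite[Theorem~4]{fsc} concerns $n$ elements and $k$ groups of $m$ sets each, with equal shares. It states that an exactly fair cover, of expected size at most $\frac{e}{e-1}(\ln n+1)$ times the optimum, can be computed in polynomial time. The proof has three layers. The problem is first reduced to ordinary Set Cover over $k$-tuples of sets. Finding the best tuple is NP-hard, so it is approximated by rounding a linear program. Finally, a theorem on greedy covering with approximate choices is invoked. The following example shows how to do without all three.

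\smallskip
\noindent\textbf{Example 1:} Several departments must send equally many members to a panel that is competent in a list of topics. They go around the table, and each names its member who knows the most topics still missing. After a full round, nobody in a department can add more topics than its latest nominee did. Hence, if some panel with $t$ members per department knows every topic, the number of topics still missing is at most $t$ times the number gained in that round. The list of missing topics therefore shrinks geometrically.\hfill$\Box$
\smallskip

This observation is the whole argument. We use it as follows.

$\bullet$ (\S~\ref{sec:rr}) For equal shares and groups of equal size, we show that taking turns is a deterministic $(\log_2 n+1)$-approximation that runs in linear time. This implies both statements of~\cite[Theorem~4]{fsc}, including their running times.

$\bullet$ (\S~\ref{sec:greedy}) In the same setting, \cite{fsc} also obtains the ratio $\ln n+1$ in time exponential in $k$. For completeness, we verify this directly by the classical averaging argument. The main proof does not depend on it.

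$\bullet$ (\S~\ref{sec:weighted}) We derive the weighted versions of both guarantees in one line. As in~\cite{fsc}, the ratios are multiplied by $w_{\max}/w_{\min}$.

$\bullet$ (\S~\ref{sec:general}) We extend these results to arbitrary rational shares. As in~\cite{fsc}, this requires every group to have enough sets.

Greedy selection group by group is an old idea, and logarithms to base two already appear in work on covering with group budgets. What we contribute is the direct proof. We compare it with that work in \S~\ref{sec:related}.

\section{Preliminaries}\label{sec:pre}
\mparagraph{Problem definition}
The input is a universe $U$ of $n\ge1$ elements and a family $\Sets$ of $\mu$ sets with union $U$. The family is partitioned into groups, or \emph{colors}, $\Sets_1,\dots,\Sets_k$. We write $m_h=|\Sets_h|$ and $m=\max_h m_h$. The size of the input is $N=\mu+\sum_{S\in\Sets}|S|=O(\mu n)$. A \emph{cover} is a subfamily with union $U$.

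\mparagraph{Fairness definition}
Color $h$ has a rational share $f_h$, where $\sum_h f_h=1$. A family $X\subseteq\Sets$ is \emph{fair} if $|X\cap\Sets_h|=f_h|X|$ for every $h$. Colors of share zero cannot be used, so we discard them.

The shares are given as $f_h=p_h/p$, with $p$ their least common denominator. A \emph{block} is a family with exactly $p_h$ sets of each color $h$. The size of a fair family is a multiple of $p$, so the fair families are exactly the disjoint unions of blocks.

\begin{definition}[\cite{fsc}]
The Generalized Fair Set Cover problem (GFSC) asks for a fair cover of minimum size. Its weighted version (GFWSC) has weights $w(S)>0$ and asks for a fair cover $X$ that minimizes $w(X)=\sum_{S\in X}w(S)$.
\end{definition}

We assume that a fair cover exists. Throughout, $\opt$ is a fair cover of minimum size, and
\[
t=|\opt|/p\ \ge 1
\]
is its number of blocks. The algorithms do not know $t$.

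Following~\cite{fsc}, we begin with equal shares and groups of equal size: $p_h=1$, $p=k$, and $m_h=m$. These cases are called FSC and FWSC. Here $\opt$ has $t$ sets of each color, and we need no lower bound on $m$.

\mparagraph{Rounds}
Each algorithm starts from $X=\emptyset$ and adds one block of unused sets per \emph{round}. It stops after the first round at whose end $X$ is a cover, so its output is a fair cover. For FSC it cannot run out of sets, because $m$ rounds would select all of $\Sets$, which is a cover. We denote by $U_i$ the set of elements still uncovered after round $i$, and put $u_i=|U_i|$ and $u_0=n$.

\section{Fair Set Cover}
\subsection{Round-Robin Algorithm}\label{sec:rr}
A round visits the colors $h=1,\dots,k$ in order. On its turn, color $h$ adds to $X$ an unused set of $\Sets_h$ that contains the most elements uncovered at that moment. Ties are broken arbitrarily, also when this number is zero.

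\paragraph{Analysis}
We compare what a round gains with what it leaves uncovered.

\begin{lemma}\label{lem:key}
For every round $i$, we have $u_i\le t\,(u_{i-1}-u_i)$.
\end{lemma}
\begin{proof}
Let $d_h$ be the number of elements newly covered by color $h$ in round $i$. Every $S\in\Sets_h$ satisfies $|S\cap U_i|\le d_h$. Indeed, if $S$ meets $U_i$, then $S$ was available on that turn, and all of $S\cap U_i$ was uncovered. Since $\opt$ covers $U_i$ with $t$ sets of each color,
\[
u_i\le\sum_{S\in\opt}|S\cap U_i|\le t\sum_{h=1}^k d_h=t\,(u_{i-1}-u_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
$|X|\le(\log_2 n+1)\,|\opt|$.
\end{lemma}
\begin{proof}
Let $r$ be the last round, so that $u_{r-1}\ge1$. Lemma~\ref{lem:key} says that $u_{i-1}\ge(1+1/t)\,u_i$, and $(1+1/t)^t\ge2$ by the binomial theorem. Hence
\begin{equation}\label{eq:rr}
n\ge(1+1/t)^{r-1}\,u_{r-1}\ge 2^{(r-1)/t}.
\end{equation}
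Thus $r\le t\log_2 n+1$, and $|X|/|\opt|=r/t\le\log_2 n+1$.
\end{proof}

For the running time, we use the usual implementation of greedy covering. The unused sets of each color are kept in doubly linked buckets, indexed by their number of uncovered elements. When an element becomes covered, each unused set containing it moves down one bucket. The pointer to the highest nonempty bucket of a color only moves down. The total work is therefore $O(N)$, and we have proved the following.

\begin{theorem}\label{thm:main}
For FSC with $k$ groups of $m$ sets each, the round-robin algorithm is a deterministic $(\log_2 n+1)$-approximation that runs in $O(N)=O(mkn)$ time.
\end{theorem}

Theorem~4 of~\cite{fsc} gives two algorithms. One has expected ratio $\frac{e}{e-1}(\ln n+1)$ and solves a sequence of linear programs. The other has ratio $2(\ln n+1)$ and takes $O(|\opt|\,nm\log n)$ time. Theorem~\ref{thm:main} implies both guarantees. Its ratio is smaller, because
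\[
\frac1{\ln 2}<1.45<1.58<\frac{e}{e-1}<2 .
\]
Its running time is that of writing down the first of those linear programs, and it is within the second bound because $|\opt|\ge k$.

\subsection{Exhaustive Greedy Algorithm}\label{sec:greedy}
The slower algorithm of~\cite{fsc} examines all blocks of unused sets in each round, and adds one that covers the most uncovered elements. We analyze it in terms of blocks, so that the argument also serves in \S~\ref{sec:general}.

\begin{lemma}\label{lem:greedy}
For every completed round $i$, we have $u_i\le(1-1/t)\,u_{i-1}$.
\end{lemma}
\begin{proof}
One of the $t$ blocks of $\opt$ covers at least $u_{i-1}/t$ of the elements that are uncovered before round $i$. Only its unused members contribute to this number. They extend to a block of unused sets, since round $i$ had at least $p_h$ unused sets of each color $h$. The chosen block covers at least as many.
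\end{proof}

Consequently, if $u_{r-1}\ge1$, then
\begin{equation}\label{eq:greedy}
1\le u_{r-1}\le n\,e^{-(r-1)/t}.
\end{equation}
For the last round $r$, this gives $|X|/|\opt|=r/t\le\ln n+1$.

For the running time, let $m\ge2$; otherwise $\Sets$ is the only fair cover. List the sets of each block by color and index, and store these lists in a trie. It has depth $p$ and at most $m$ children per node, hence $O(m^p)$ nodes. Each leaf counts the uncovered elements in its block. One traversal, passing a bit down each path, finds all blocks that cover a given element. We make one such traversal per element to initialize the counters, and another when the element becomes covered. One traversal also finds the best unused block. Every round covers a new element, so there are at most $3n$ traversals, taking $O(m^pn)$ time. With $p=k$ we recover~\cite[Theorem~1]{fsc}.

\begin{theorem}\label{thm:greedy}
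For FSC with $k$ groups of $m$ sets each, the exhaustive greedy algorithm is an $(\ln n+1)$-approximation that runs in $O(m^kn)$ time.
\end{theorem}

\section{Weighted Fair Set Cover}\label{sec:weighted}
Let $w_{\max}$ and $w_{\min}$ be the largest and smallest weights, and let $\Delta=w_{\max}/w_{\min}$. The guarantees of~\cite{fsc} for weighted fair covers all contain the factor $\Delta$. To match them, it is enough to ignore the weights. Let $\opt_w$ be a fair cover of minimum weight.

\begin{lemma}\label{lem:weights}
For any shares, if $|X|\le\alpha|\opt|$, then $w(X)\le\alpha\Delta\,w(\opt_w)$.
\end{lemma}
\begin{proof}
Since $|\opt|\le|\opt_w|\le w(\opt_w)/w_{\min}$, we have
$w(X)\le w_{\max}\,\alpha|\opt|\le\alpha\Delta\,w(\opt_w)$.
\end{proof}

Applied to Theorems~\ref{thm:main} and~\ref{thm:greedy}, this gives the next result, which implies Theorems~8 and~6 of~\cite{fsc}.

\begin{theorem}
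For FWSC with $k$ groups of $m$ sets each, there are deterministic algorithms with ratio $\Delta(\log_2 n+1)$ in $O(N)$ time, and with ratio $\Delta(\ln n+1)$ in $O(m^kn)$ time.
\end{theorem}

\section{Generalized Fair Set Cover}\label{sec:general}
We now allow arbitrary shares and group sizes. A color may then run out of sets while some elements remain uncovered. For this reason, \cite{fsc} assumes $m_h=\Omega(\log n)f_h|\opt|$, leaving the constant implicit. We make it explicit. An instance has \emph{enough sets for the ratio $\alpha$} if
\begin{itemize}
\item[(i)] $m_h\ge\alpha f_h|\opt|$ for every color $h$, or
\item[(ii)] $\Sets$ is itself fair, that is, $m_h=f_h\mu$ for every color $h$.
\end{itemize}
Condition (i) asks each color to be able to supply its share of $\alpha|\opt|$ sets. Condition (ii) holds for FSC, and for every instance of the ratio-parity model of~\cite{fsc}.

In the round-robin algorithm, color $h$ now takes $p_h$ consecutive turns per round. The exhaustive greedy algorithm is unchanged.

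\paragraph{Analysis}
The inequality of Lemma~\ref{lem:key} keeps its form.

\begin{lemma}\label{lem:gkey}
For every completed round $i$ of the round-robin algorithm, we have $u_i\le t\,(u_{i-1}-u_i)$.
\end{lemma}
\begin{proof}
Let $d_h$ be the number of elements newly covered by color $h$ in round $i$. A set $S\in\Sets_h$ that meets $U_i$ was available on all $p_h$ turns, so each of them covered at least $|S\cap U_i|$ new elements. Thus $|S\cap U_i|\le d_h/p_h$ for all $S\in\Sets_h$. Since $\opt$ has $tp_h$ sets of color $h$, summing over $\opt$ gives $u_i\le t\sum_h d_h=t\,(u_{i-1}-u_i)$.
\end{proof}

\begin{lemma}
Let $\alpha=\log_2 n+1$ for the round-robin algorithm, and $\alpha=\ln n+1$ for the exhaustive greedy algorithm. If there are enough sets for the ratio $\alpha$, the algorithm returns a fair cover of size at most $\alpha|\opt|$.
\end{lemma}
\begin{proof}
Suppose that $r-1$ rounds have been completed and $u_{r-1}\ge1$. Lemma~\ref{lem:gkey} gives~\eqref{eq:rr} for the first algorithm, and Lemma~\ref{lem:greedy} gives~\eqref{eq:greedy} for the second. In both cases $r\le\alpha t$.

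Round $r$ can then be completed. Under (i), we have $rp_h\le\alpha tp_h=\alpha f_h|\opt|\le m_h$ for every $h$. Under (ii), the unused sets form a nonempty fair family, so they contain a block. Hence the algorithm reaches a cover within $\alpha t$ rounds, having selected at most $\alpha tp=\alpha|\opt|$ sets.
\end{proof}

The running-time arguments and Lemma~\ref{lem:weights} did not use equal shares or equal group sizes. We obtain the following theorem, which gives the guarantees of~\cite[Appendix~B]{fsc}.

\begin{theorem}
GFSC has deterministic algorithms with ratio $\alpha=\log_2 n+1$ in $O(N)$ time, and with ratio $\alpha=\ln n+1$ in $O(m^pn)$ time, in each case on feasible instances with enough sets for the ratio $\alpha$. Under the same conditions, these algorithms have ratio $\alpha\Delta$ for GFWSC.
\end{theorem}

\section{Related Work}\label{sec:related}
Barnab\`o et al.~\cite{barnabo} considered fair covers with two groups, in the setting of team formation. The general problem, the idea of adding one block per round, and the exhaustive greedy algorithm come from~\cite{fsc}. Lemma~\ref{lem:greedy} is the classical analysis of greedy covering~\cite{johnson,lovasz}, applied to blocks. We bypass the auxiliary results of~\cite{fsc} on max $k$-color cover and do not reprove them. Nor do we treat its relaxed notion of $\varepsilon$-unfairness.

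Choosing greedily from one group after another is the locally greedy heuristic of Fisher, Nemhauser, and Wolsey~\cite{fnw}. The comparison $|S\cap U_i|\le d_h$ is the step behind its factor $\frac12$, and a form of it appears in~\cite[Theorem~2]{fsc}. There, a round is first compared with the best block, and the best block is then compared with $\opt$, which leads to the ratio $2(\ln n+1)$. Summing directly over $\opt$ removes the intermediate step. It also lowers the constant below $\frac{e}{e-1}$, and this is why the linear program can be dropped.

The closest covering result is due to Chekuri and Kumar~\cite{ck}. It concerns set cover with group budgets, where one minimizes the largest number of sets taken from any group. Elkin and Kortsarz~\cite{ek} had treated that problem by randomized rounding. Chekuri and Kumar guess the optimum, use a greedy $\frac12$-approximation for maximum coverage with the guessed budgets, and repeat it $\log_2 n+1$ times. Padding the resulting cover gives the ratio of Theorem~\ref{thm:main}, so we do not claim that ratio as new.

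Repeated halving is also used by Anari et al.~\cite{anari} for matroid constraints. Chen, Chen, and Crawford~\cite{ccc} use it for bicriteria versions of submodular cover with partition and fairness constraints, building on~\cite{cxzc}. They too solve a maximization problem for each of several guessed budgets, and then convert the result to the covering problem. In our proof, $t$ occurs only in the analysis. There is a single run, with no search over budgets, no intermediate optimization problem, and no padding phase.

Finally, Sun, Zhang, and Zhang~\cite{szz} maximize a monotone submodular function under large group budgets by sweeping over the groups $1/\varepsilon$ times, greedily spending an $\varepsilon$ fraction of each budget per sweep. The round-robin algorithm follows the same schedule, with the smallest fair sweep, and continues until everything is covered.

\section{Conclusion}
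The polynomial-time guarantee for Fair Set Cover follows from one fact: when the groups take turns greedily, a round leaves at most $t$ times as many elements uncovered as it covers. For equal shares and groups of equal size, this gives an exactly fair $(\log_2 n+1)$-approximation in linear time. The same fact handles arbitrary shares when the groups have enough sets, and weights at the cost of the factor $\Delta$.

\begin{thebibliography}{11}

\bibitem{anari}
N.~Anari, N.~Haghtalab, J.~Naor, S.~Pokutta, M.~Singh, and A.~Torrico.
\newblock Robust submodular maximization: Offline and online algorithms.
\newblock arXiv:1710.04740, 2017.

\bibitem{barnabo}
G.~Barnab\`o, A.~Fazzone, S.~Leonardi, and C.~Schwiegelshohn.
\newblock Algorithms for fair team formation in online labour marketplaces.
\newblock In {\em Companion Proceedings of the 2019 World Wide Web Conference}, pages 484--490, 2019.

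\bibitem{ck}
C.~Chekuri and A.~Kumar.
\newblock Maximum coverage problem with group budget constraints and applications.
\newblock In {\em APPROX-RANDOM}, LNCS 3122, pages 72--83, 2004.

\bibitem{ccc}
W.~Chen, Y.~Chen, and V.~G. Crawford.
\newblock Bicriteria algorithms for submodular cover with partition and fairness constraints.
\newblock arXiv:2601.11755, 2026.

\bibitem{cxzc}
W.~Chen, S.~Xing, S.~Zhou, and V.~G. Crawford.
\newblock Fair submodular cover.
\newblock arXiv:2407.04804, 2024.

\bibitem{fsc}
M.~Dehghankar, R.~Raychaudhury, S.~Sintos, and A.~Asudeh.
\newblock Fair set cover.
\newblock In {\em Proceedings of KDD}, 2025. arXiv:2405.11639.

\bibitem{ek}
M.~Elkin and G.~Kortsarz.
\newblock Approximation algorithm for directed telephone multicast problem.
\newblock In {\em ICALP}, LNCS 2719, 2003.

\bibitem{fnw}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
\newblock An analysis of approximations for maximizing submodular set functions---II.
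\newblock {\em Mathematical Programming Study}, 8:73--87, 1978.

\bibitem{johnson}
D.~S. Johnson.
\newblock Approximation algorithms for combinatorial problems.
\newblock {\em Journal of Computer and System Sciences}, 9(3):256--278, 1974.

\bibitem{lovasz}
L.~Lov\'asz.
\newblock On the ratio of optimal integral and fractional covers.
\newblock {\em Discrete Mathematics}, 13(4):383--390, 1975.

\bibitem{szz}
X.~Sun, J.~Zhang, and Z.~Zhang.
\newblock Simple deterministic approximation for submodular multiple knapsack problem.
\newblock arXiv:2003.11450, 2020.

\end{thebibliography}
\end{document}
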